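\documentclass[a4paper,10pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\arabic{enumi})}}

\newcommand{\TeF}{\mathtt{TeF}}
\newcommand{\FsT}{\mathtt{FsT}}
\newcommand{\s}{\mathtt{s}}
\newcommand{\e}{\mathtt{e}}
\newcommand{\n}{\mathtt{n}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bw}{\mathcal{B}^{\omega}}
\newcommand{\CB}{\mathtt{C}\mathcal{B}^{\omega}}
\newcommand{\CLKID}{\mathtt{CLKID}^{\omega}}
\newcommand{\EqLa}{({=}\,\mathrm{L_a})}
\newcommand{\EqL}{({=}\,\mathrm{L})}
\newcommand{\EqR}{({=}\,\mathrm{R})}

\title{A short proof that cut-elimination fails in a cyclic proof system
with unary inductive predicates}
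\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic proof systems replace induction rules by cycles in proofs.
Oda and Kimura showed that the cut rule cannot be eliminated from the cyclic
proof system for first-order logic with inductive definitions, even in a
language with only equality, two unary inductive predicates, two constants and
one unary function symbol.

This paper gives a short semantic proof of their theorem, for the same sequent
and the same rules. We run the usual soundness argument for cyclic proofs in a
finite structure made of two long chains. The argument can get stuck at only one
point of the structure, and the pigeonhole principle lets us avoid that point.
The proof needs neither cycle-normalization nor an analysis of the equations
derivable in a sequent. It also shows that every cut-free infinitary proof of
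this sequent contains arbitrarily large sequents.
\end{abstract}

\section{Introduction}

An inductive definition specifies a predicate as the least one closed under
given rules, called \emph{productions}. One notion may have several such
definitions. For example, to say that iterating a function leads from a point
$\s$ to a point $\e$, we may generate the points that lead to $\e$, or the points
to which $\s$ leads. If the two predicates are called $\TeF$ and $\FsT$, then
$\TeF(\s)\vdash\FsT(\e)$ is a valid sequent.

The cyclic proof system $\CLKID$ of Brotherston and Simpson~\cite{B06,BS11}
proves such sequents without an induction rule. Its proofs are finite trees in
which a leaf may be linked to another node with the same sequent, subject to a
\emph{global trace condition}. For proof search one would like the
\emph{cut-elimination property}, since the formula introduced by a cut has to be
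guessed.

Brotherston~\cite{B06} conjectured that $\CLKID$ lacks this property.
Kimura et al.~\cite{KNTU20} proved its failure in cyclic proofs for separation
logic, and Saotome et al.~\cite{SNK21} did so for bunched logic. Masuoka and
Tatsuta~\cite{MT21} proved the conjecture with two ternary predicates; the
journal version of that work is~\cite{OBT25}. Oda and Kimura~\cite{OK22}
simplified the method of~\cite{MT21} and showed that $\TeF(\s)\vdash\FsT(\e)$ is
already a counterexample, both in $\CLKID$ and in a system $\CB$ that has only
atomic formulas.

The proofs in~\cite{MT21,OK22} begin by putting a supposed cut-free proof into
cycle-normal form. They then study the congruence generated by the equations of
each sequent, use it to assign indices to formulas, and follow these indices
along traces. Finally, they apply the global trace condition repeatedly to find
infinitely many ``switching points'' in a finite tree.

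This paper proves the theorem of~\cite{OK22} without any of these steps. We
evaluate terms in one finite structure, let the values select one infinite path,
and apply the global trace condition once. The proof consists of two short lemmas
and relies on no earlier result.

The systems, the counterexample and, up to rearrangement, its proof with cuts
come from~\cite{OK22}. The two chains of our structure are a semantic counterpart
of the requirement, in the ``root-like sequents'' of that paper, that $\s$ be
unrelated to $\e$ and to the succedent. Following falsified sequents while a rank
decreases along traces is the standard soundness argument~\cite{B06,BS11}.
Testing a cyclic proof against a sufficiently long unfolding is also the idea of
\emph{proof unrolling}~\cite{SNK21}, which does so by transforming proofs. What we
add is the choice of structure and the change of valuation in
Lemma~\ref{lem:gap}. That lemma is in the spirit of the familiar locality
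arguments against the first-order definability of reachability.

Sections~\ref{sec:base} and~\ref{sec:system} recall the language and the proof
systems. Section~\ref{sec:main} proves the theorem, and
Section~\ref{sec:conclusion} discusses the role of cuts.

\section{The base system}\label{sec:base}

This section recalls what we need of the base system $\B$ of~\cite{OK22}.
\emph{Terms} are built from variables and function symbols. A \emph{formula} is
an equation $t=u$ or a predicate symbol applied to terms. A \emph{sequent}
$\Gamma\vdash\Delta$ consists of two finite sets of formulas, the
\emph{antecedent} $\Gamma$ and the \emph{succedent} $\Delta$. Commas denote
unions, so contraction is implicit. We write $[\theta]$ for the application of a
simultaneous substitution $\theta$. The terms \emph{occurring} in a sequent are
understood to include all subterms.

\begin{definition}[$\TeF$ and $\FsT$]
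The language has constants $\s$ and $\e$, a unary function symbol $\n$, and unary
inductive predicates $\TeF$ and $\FsT$ whose productions are
\[
\frac{}{\TeF(\e)},\qquad \frac{\TeF(\n x)}{\TeF(x)},\qquad
\frac{}{\FsT(\s)},\qquad \frac{\FsT(x)}{\FsT(\n x)}.
\]
\end{definition}

Further symbols, with the rules for any further inductive predicates, may be
present. They will play no role (Remark~\ref{rem:shape}).

\section{Cyclic proof system $\CB$ for the base system}\label{sec:system}

This section recalls the infinitary system $\Bw$ and the cyclic system $\CB$
of~\cite{OK22}.

\subsection{Inference rules}

Both systems use the rules in Figure~\ref{fig:rules}. We call the upper sequents
of a rule its \emph{assumptions}. In a Case rule, the displayed formula of the
conclusion is the \emph{principal formula}; it may also belong to $\Gamma$. Its
\emph{case-descendant} is the displayed formula $\TeF(\n y)$ or $\FsT(y)$ of the
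right assumption. It has no case-descendant in the left assumption.

\begin{figure}[ht]
\begin{gather*}
\frac{}{\Gamma\vdash\Delta}\ \text{(Axiom), }\Gamma\cap\Delta\neq\emptyset
\qquad
\frac{\Gamma'\vdash\Delta'}{\Gamma\vdash\Delta}\
 \text{(Weak), }\Gamma'\subseteq\Gamma,\ \Delta'\subseteq\Delta
\\[1ex]
\frac{\Gamma\vdash\varphi,\Delta\qquad\Gamma,\varphi\vdash\Delta}
     {\Gamma\vdash\Delta}\ \text{(Cut)}
\qquad
\frac{\Gamma\vdash\Delta}{\Gamma[\theta]\vdash\Delta[\theta]}\ \text{(Subst)}
\\[1ex]
\frac{\Gamma[x:=u,y:=t],\,t=u\vdash\Delta[x:=u,y:=t]}
     {\Gamma[x:=t,y:=u],\,t=u\vdash\Delta[x:=t,y:=u]}\ \EqLa
\qquad
\frac{}{\Gamma\vdash t=t,\Delta}\ \EqR
\\[1ex]
\frac{}{\Gamma\vdash\TeF(\e),\Delta}\ (\TeF\ \mathrm{R}_1)
\qquad
\frac{\Gamma\vdash\TeF(\n t),\Delta}{\Gamma\vdash\TeF(t),\Delta}\
 (\TeF\ \mathrm{R}_2)
\\[1ex]
\frac{}{\Gamma\vdash\FsT(\s),\Delta}\ (\FsT\ \mathrm{R}_1)
\qquad
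\frac{\Gamma\vdash\FsT(t),\Delta}{\Gamma\vdash\FsT(\n t),\Delta}\
 (\FsT\ \mathrm{R}_2)
\\[1ex]
\frac{\Gamma,t=\e\vdash\Delta\qquad\Gamma,t=y,\TeF(\n y)\vdash\Delta}
     {\Gamma,\TeF(t)\vdash\Delta}\ (\text{Case }\TeF)
\\[1ex]
\frac{\Gamma,t=\s\vdash\Delta\qquad\Gamma,t=\n y,\FsT(y)\vdash\Delta}
     {\Gamma,\FsT(t)\vdash\Delta}\ (\text{Case }\FsT)
\end{gather*}
\caption{The inference rules. In the Case rules, $y$ does not occur in the
conclusion.}
\label{fig:rules}
\end{figure}

\subsection{Infinitary proof system $\Bw$}

A \emph{$\Bw$ pre-proof} is a possibly infinite tree of sequents in which every
node is the conclusion of a specified rule instance whose assumptions are its
children. A \emph{path} is a sequence of nodes, each a child of the preceding one.

\begin{definition}[Trace]
A \emph{trace} following a path $(\Gamma_i\vdash\Delta_i)_i$ is a sequence of
formulas $\tau_i\in\Gamma_i$ with inductive predicate symbols, subject to the
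following conditions on the rule applied at the $i$-th node.
\begin{enumerate}
\item For (Subst) with $\theta$, the formula $\tau_i$ is $\tau_{i+1}[\theta]$.
\item For $\EqLa$, there is $\varphi$ such that $\tau_i$ is $\varphi[x:=t,y:=u]$
      and $\tau_{i+1}$ is $\varphi[x:=u,y:=t]$.
\item For a Case rule, either $\tau_{i+1}$ is $\tau_i$, or $\tau_i$ is the
      principal formula and $\tau_{i+1}$ is its case-descendant. A step of the
      second kind is a \emph{progress point}.
\item For every other rule, $\tau_{i+1}$ is $\tau_i$.
\end{enumerate}
\end{definition}

\begin{definition}[$\Bw$ proof]
A pre-proof is a \emph{$\Bw$ proof} of its root sequent if it satisfies the
\emph{global trace condition}: every infinite path has a tail followed by a trace
with infinitely many progress points.
\end{definition}

\subsection{Cyclic proof system $\CB$}

\begin{definition}[$\CB$ proof]
A \emph{$\CB$ pre-proof} is a finite tree built from the rules, except that some
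leaves, the \emph{buds}, are left open. Each bud is assigned a \emph{companion},
which is a node that carries the same sequent and is not a bud. The
\emph{tree-unfolding} is the $\Bw$ pre-proof obtained by endlessly replacing
buds with the subtrees at their companions. A $\CB$ pre-proof is a
\emph{$\CB$ proof} if its tree-unfolding is a $\Bw$ proof.
\end{definition}

A proof in either system is \emph{cut-free} if it does not use (Cut).

\section{The counterexample to cut-elimination in $\CB$}\label{sec:main}

This section gives the new proof of the main theorem of~\cite{OK22}.

\begin{theorem}[Oda and Kimura]\label{thm:main}
The sequent $\TeF(\s)\vdash\FsT(\e)$
\begin{enumerate}
\item has a $\CB$ proof, and
\item has no cut-free $\CB$ proof.
\end{enumerate}
\end{theorem}

Figure~\ref{fig:proof} lists the nodes of a $\CB$ pre-proof of the sequent. The
only infinite path from the root of its tree-unfolding eventually repeats the
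nodes $4,7,8,11,12$. The underlined formulas form a trace that progresses at each
visit to node~$4$. This proves~(1).

\begin{figure}[ht]
\[
\begin{array}{r@{\qquad}r@{\;\vdash\;}l@{\qquad}l}
1 & \TeF(\s) & \FsT(\e) & \text{(Cut) from 2, 3}\\
2 & \TeF(\s) & \FsT(\s),\FsT(\e) & (\FsT\ \mathrm{R}_1)\\
3 & \TeF(\s),\FsT(\s) & \FsT(\e) & \text{(Subst) from 4}\\
4 & \underline{\TeF(x)},\FsT(x) & \FsT(\e) & (\text{Case }\TeF)\text{ from 5, 7}\\
5 & x=\e,\FsT(x) & \FsT(\e) & \EqLa\text{ from 6}\\
6 & x=\e,\FsT(\e) & \FsT(\e) & \text{(Axiom)}\\
7 & x=y,\underline{\TeF(\n y)},\FsT(x) & \FsT(\e) & \EqLa\text{ from 8}\\
8 & x=y,\underline{\TeF(\n y)},\FsT(y) & \FsT(\e) & \text{(Cut) from 9, 11}\\
9 & x=y,\TeF(\n y),\FsT(y) & \FsT(\n y),\FsT(\e) &
      (\FsT\ \mathrm{R}_2)\text{ from 10}\\
10 & x=y,\TeF(\n y),\FsT(y) & \FsT(y),\FsT(\e) & \text{(Axiom)}\\
11 & x=y,\underline{\TeF(\n y)},\FsT(y),\FsT(\n y) & \FsT(\e) &
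      \text{(Weak) from 12}\\
12 & \underline{\TeF(\n y)},\FsT(\n y) & \FsT(\e) & \text{(Subst) from 13}\\
13 & \underline{\TeF(x)},\FsT(x) & \FsT(\e) & \text{bud with companion 4}
\end{array}
\]
\caption{A $\CB$ proof with cuts, listed from the root.}
\label{fig:proof}
\end{figure}

\subsection{The outline of the proof of Theorem~\ref{thm:main} (2)}

We interpret terms in two long chains, along which $\n$ counts down to level $0$.
The first chain begins at $\s$ and the second ends at $\e$. We treat $\TeF$ as
true everywhere and $\FsT$ as true only on the first chain, so that the root
sequent is false.

We then climb a supposed cut-free proof through false sequents. At
(Case $\TeF$) with principal formula $\TeF(t)$, we go left if $t$ denotes $\e$.
We go right if $t$ has positive level, and the level then decreases. The only
remaining possibility is that $t$ denotes the end of the first chain. However,
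the chains are so long that the current sequent leaves some level unused, and
everything below that level can be moved to the second chain
(Lemma~\ref{lem:gap}). Thus we can always continue (Lemma~\ref{lem:step}), and we
obtain an infinite path on which no trace progresses infinitely often.

\subsection{The proof of Theorem~\ref{thm:main} (2)}\label{subsec:proof}

Suppose that the sequent has a cut-free $\CB$ proof. Its tree-unfolding
$\mathcal{D}$ contains only finitely many different sequents, so there is a
positive integer $N$ for which the following holds:
\begin{itemize}
\item[$(*)$] $\mathcal{D}$ is a cut-free $\Bw$ proof of $\TeF(\s)\vdash\FsT(\e)$,
and fewer than $N$ distinct terms occur in each of its sequents.
\end{itemize}
We derive a contradiction from $(*)$ alone.

\begin{remark}\label{rem:shape}
In every sequent of $\mathcal{D}$, the antecedent contains only equations and
$\TeF$-formulas, the succedent contains only $\FsT$-formulas, and the only
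function symbols are $\s$, $\e$ and $\n$. Indeed, the root has this form. Apart
from (Cut), the only rules that can have a conclusion of this form are
\[
(\FsT\ \mathrm{R}_1),\quad (\FsT\ \mathrm{R}_2),\quad \text{(Weak)},\quad
\EqLa,\quad \text{(Subst)},\quad (\text{Case }\TeF),
\]
and their assumptions then have the same form.
\end{remark}

\begin{definition}[The structure $M$]
Let $M=\{0,\dots,N\}\times\{0,1\}$. The point $(a,i)$ has \emph{level} $a$ and
lies on \emph{chain} $i$. We interpret the function symbols by
\[
\s=(N,0),\qquad \e=(0,1),\qquad \n(a,i)=(\max(a-1,0),\,i).
\]
A \emph{valuation} $\rho$ maps variables to $M$, and extends as usual to the
terms built with $\s,\e,\n$. We write $|t|_\rho$ for the level of $\rho(t)$.
\end{definition}

\begin{definition}[Refutation]
A valuation $\rho$ \emph{refutes} a sequent $\Gamma\vdash\Delta$ of $\mathcal{D}$
if
\begin{enumerate}
\item $\rho(t)=\rho(u)$ for every equation $t=u$ in $\Gamma$, and
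\item $\rho(t)$ lies on chain $1$ for every $\FsT(t)$ in $\Delta$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:gap}
If $\rho$ refutes a sequent $S$ of $\mathcal{D}$, then $S$ is refuted by a
valuation $\rho'$ such that $|t|_{\rho'}=|t|_\rho$ and $\rho'(t)\neq(0,0)$ for
every term $t$ occurring in $S$.
\end{lemma}

\begin{proof}
Fewer than $N$ terms occur in $S$, so some $k\in\{1,\dots,N\}$ is not the level
of any of them under $\rho$. Define $h\colon M\to M$ by
\[
h(a,i)=\begin{cases}(a,1)&\text{if }a<k,\\ (a,i)&\text{if }a\ge k.\end{cases}
\]
The map $h$ fixes $\s$ and $\e$. Moreover, $h(\n d)=\n h(d)$ for every point $d$
whose level is not $k$, because the levels of $d$ and $\n d$ are then both less
than $k$ or both at least $k$.

Put $\rho'(x)=h(\rho(x))$ for each variable $x$. By the choice of $k$, induction
on $t$ gives $\rho'(t)=h(\rho(t))$ for every term $t$ occurring in $S$. Hence
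equal values remain equal and values on chain $1$ remain there, so $\rho'$
refutes $S$. Finally, $h$ preserves levels, and $(0,0)$ is not in its image since
$k\ge1$.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that $\rho$ refutes the sequent at a node $\sigma$ of $\mathcal{D}$. Then
there are a child $\sigma'$ of $\sigma$ and a valuation $\rho'$ refuting the
sequent at $\sigma'$ with the following property. Whenever a trace passes from
$\TeF(v)$ at $\sigma$ to $\TeF(v')$ at $\sigma'$, we have
$|v'|_{\rho'}\le|v|_\rho$, and the inequality is strict if this step is a
progress point.
\end{lemma}

\begin{proof}
We go through the rules listed in Remark~\ref{rem:shape}. The rule at $\sigma$ is
not $(\FsT\ \mathrm{R}_1)$, since $\s$ lies on chain $0$.

\emph{Case 1.} The rule is (Weak) or $(\FsT\ \mathrm{R}_2)$. Take $\rho'=\rho$.
It refutes the assumption; for the second rule, this is because $\rho(t)$ and
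$\rho(\n t)$ lie on the same chain. Traces do not change.

\emph{Case 2.} The rule is $\EqLa$ with the equation $t=u$. Take $\rho'=\rho$.
Since $\rho(t)=\rho(u)$, corresponding terms $w[x:=t,y:=u]$ and $w[x:=u,y:=t]$
have the same value. So $\rho'$ refutes the assumption, and $\rho'(v')=\rho(v)$.

\emph{Case 3.} The rule is (Subst) with $\theta$. Take $\rho'$ with
$\rho'(x)=\rho(x[\theta])$ for the variables $x$ of the assumption. Then
$\rho'(w)=\rho(w[\theta])$ for every term $w$ of the assumption. So $\rho'$
refutes it, and $\rho'(v')=\rho(v)$.

\emph{Case 4.} The rule is (Case $\TeF$) with principal formula $\TeF(t)$.
Lemma~\ref{lem:gap} lets us assume $\rho(t)\ne(0,0)$ without changing the level
of any term of the conclusion.

If $|t|_\rho=0$, then $\rho(t)=(0,1)=\e$. Hence $\rho'=\rho$ refutes the left
assumption $\Gamma,t=\e\vdash\Delta$. A trace entering this assumption neither
changes nor progresses.

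If $|t|_\rho>0$, take the right assumption $\Gamma,t=y,\TeF(\n y)\vdash\Delta$.
Let $\rho'$ send $y$ to $\rho(t)$ and agree with $\rho$ elsewhere. Since $y$ is
fresh, all terms of the conclusion keep their values. So $\rho'$ refutes the
assumption, and a trace that does not progress keeps its level. At a progress
point, $v$ is $t$ and $v'$ is $\n y$, and $|\n y|_{\rho'}=|t|_\rho-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (2)]
Every valuation refutes the root $\TeF(\s)\vdash\FsT(\e)$, since $\e$ lies on
chain $1$. Starting there and iterating Lemma~\ref{lem:step}, we obtain an
infinite path $(\sigma_i)_{i\ge0}$ in $\mathcal{D}$ with valuations
$(\rho_i)_{i\ge0}$. By the global trace condition, a tail of this path is followed
by a trace with infinitely many progress points. By Remark~\ref{rem:shape}, the
trace has the form $(\TeF(v_i))_{i\ge p}$. By Lemma~\ref{lem:step}, the natural
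numbers $|v_i|_{\rho_i}$ never increase and decrease infinitely often. This is
impossible.
\end{proof}

\subsection{Corollaries}

We first recover the result of~\cite{OK22} for $\CLKID$. This system~\cite{BS11}
is defined like $\CB$, with two differences. It has first-order formulas, with
the usual rules for connectives and quantifiers. It also replaces $\EqLa$ by the
rule $\EqL$, whose assumption omits the displayed equation $t=u$.

\begin{corollary}
The sequent $\TeF(\s)\vdash\FsT(\e)$ has a $\CLKID$ proof, but no cut-free one.
\end{corollary}

\begin{proof}
An instance of $\EqLa$ is an instance of $\EqL$: rename $x,y$ so that they do not
occur in $t,u$, and put $t=u$ into $\Gamma$. Hence Figure~\ref{fig:proof} is a
$\CLKID$ proof.

The argument of Section~\ref{subsec:proof} applies to a cut-free $\CLKID$ proof,
with $\EqL$ in place of $\EqLa$. Remark~\ref{rem:shape} still holds, because the
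rules for connectives and quantifiers need a compound formula in the conclusion.
Case~2 of Lemma~\ref{lem:step} holds for $\EqL$ word for word.
\end{proof}

The proof also gives information about proofs that are not cyclic.

\begin{corollary}\label{cor:unbounded}
Every cut-free $\Bw$ proof of $\TeF(\s)\vdash\FsT(\e)$ contains, for every $N$, a
sequent in which at least $N$ distinct terms occur, counting subterms.
\end{corollary}

\begin{proof}
Otherwise $(*)$ holds for some $N$, and Section~\ref{subsec:proof} shows that
this is impossible.
\end{proof}

\section{Conclusions and discussion}\label{sec:conclusion}

We have proved the theorem of Oda and Kimura by adding one pigeonhole step to the
soundness argument for cyclic proofs. The positions of buds and companions never
enter the proof. Contraction, which~\cite{OK22} identifies as a source of
complication, needs no separate treatment, because a valuation gives levels to all
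the $\TeF$-formulas of a sequent at once.

The proof also shows why cuts help. The map $h$ of Lemma~\ref{lem:gap} moves
points from chain $0$ to chain $1$. It therefore preserves the falsity of
$\FsT$-formulas, but not their truth. This suffices as long as $\FsT$ occurs only
in succedents, and the cuts in Figure~\ref{fig:proof} are what brings $\FsT$ into
antecedents.

Oda and Kimura suggest that cut-elimination fails because a cyclic proof has only
finitely many sequents. For their counterexample, Corollary~\ref{cor:unbounded}
confirms this: a bound on the size of sequents already excludes a cut-free proof,
whether or not the proof tree is regular.

\begin{thebibliography}{9}

\bibitem{B06}
J.~Brotherston.
\newblock \emph{Sequent Calculus Proof Systems for Inductive Definitions}.
\newblock PhD thesis, University of Edinburgh, 2006.

\bibitem{BS11}
J.~Brotherston and A.~Simpson.
\newblock \emph{Sequent calculi for induction and infinite descent}.
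\newblock Journal of Logic and Computation, 21(6):1177--1216, 2011.

\bibitem{KNTU20}
D.~Kimura, K.~Nakazawa, T.~Terauchi, and H.~Unno.
\newblock \emph{Failure of cut-elimination in cyclic proofs of separation logic}.
\newblock Computer Software, 37(1):39--52, 2020.

\bibitem{MT21}
Y.~Masuoka and M.~Tatsuta.
\newblock \emph{Counterexample to cut-elimination in cyclic proof system for
first-order logic with inductive definitions}.
\newblock arXiv:2106.11798, version of June 2021.

\bibitem{OBT25}
Y.~Oda, J.~Brotherston, and M.~Tatsuta.
\newblock \emph{The failure of cut-elimination in cyclic proof for first-order
logic with inductive definitions}.
\newblock Journal of Logic and Computation, 35(2):exad068, 2025.

\bibitem{OK22}
Y.~Oda and D.~Kimura.
\newblock \emph{A study for recovering the cut-elimination property in cyclic
proof systems by restricting the arity of inductive predicates}.
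\newblock arXiv:2203.05791, 2022.

\bibitem{SNK21}
K.~Saotome, K.~Nakazawa, and D.~Kimura.
\newblock \emph{Failure of cut-elimination in the cyclic proof system of bunched
logic with inductive propositions}.
\newblock Proceedings of FSCD 2021, LIPIcs vol.~195, pp.~11:1--11:14, 2021.

\end{thebibliography}
\end{document}
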